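# Worst-Case Learning beyond Two Fidelity Levels: Green Kernels and Nested Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foucart and Hengartner showed that, with two fidelity levels in a Hilbert space, regularization tuned by a semidefinite program minimizes the global worst-case error. This article determines how far that result extends to $T+1$ levels when the data are point values and the model sets are balls of a single reproducing kernel Hilbert space with a strictly positive definite kernel. For nested designs, the method is optimal for all $T$, all radii, and all $L_2$-errors if and only if the Gram matrices of the kernel are, up to signs, inverses of M-matrices. For every other kernel it fails on some three-level problem, although on nested designs it never loses more than a factor $\sqrt{\pi/2}$. For non-nested designs, every continuous kernel on a metric space without isolated points admits problems, with one sample per lower-fidelity level, on which all linear maps lose a factor of order $\sqrt{\ln T}$. This order is the largest possible. It also occurs for the approximation of $H^1[0,1]$ in $L_2[0,1]$, where nested designs incur no loss at all.

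## 1 Introduction

Computer codes often come with more than two levels of fidelity, for instance one for each mesh size. Long chains of related functions also appear in panel data and in destructive testing, where each measurement alters the object under study. A common practice is to *nest* the designs, so that an input run at one level is also run at all cheaper levels. In Gaussian process modeling, nesting is valued because it decouples the inference [KO, LG].

Foucart and Hengartner [FH] placed multi-fidelity learning within Optimal Recovery, where guarantees are deterministic. For two levels, their Theorem 4 provides a globally optimal recovery map: a constrained regularizer whose parameters solve a semidefinite program. It builds on a result of Foucart and Liao [FL] about two centered hyperellipsoids, in the tradition of [MM]. The underlying S-procedure stops at two constraints, and [FL] reports numerical failures beyond two. Accordingly, [FH] notes that more levels would call for a more restrictive setting, without identifying one.

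We examine the simplest such setting. In mathematical terms, functions $f_0,\dots,f_T$ in one reproducing kernel Hilbert space satisfy
$$
\|f_0\|\le\varepsilon_0,\qquad \|f_t-f_{t-1}\|\le\varepsilon_t,\quad t=1,\dots,T,
$$
and $f_0$ is to be learned from the values of each $f_t$ on a finite set $X_t$. We characterize the kernels for which the two-level theorem extends to all nested designs and $L_2$-errors. We then show that, without nesting, it extends for no continuous kernel on a domain without isolated points, not even up to a constant factor.

The closest quantitative results concern arbitrary intersections of centered ellipsoids. Nemirovski, Roos, and Terlaky [NRT] proved that the semidefinite relaxation has a gap at most logarithmic in the number of ellipsoids, and that this order is attained. Juditsky and Nemirovski [JN] established near-optimality of linear estimators up to logarithmic factors, and pointed out that many constraints can make them far from optimal. In those negative examples, the ellipsoids are chosen freely. Here the kernel is prescribed, so an obstruction must be built from sample locations and radii.

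## 2 Framework, Known Tools, and Overview of Results

Throughout, $k$ is a real, strictly positive definite kernel on a nonempty set $\mathcal X$, and $F$ is its Hilbert space. The radii $\varepsilon_t$ are positive. The designs $X_t\subseteq\mathcal X$ are finite and possibly empty. They are *nested* if $X_0\subseteq X_1\subseteq\dots\subseteq X_T$. In terms of the increments $g_0=f_0$ and $g_t=f_t-f_{t-1}$, the model set, the observation map, and its null space are
$$
\mathcal K=\{g\in F^{T+1}:\|g_t\|\le\varepsilon_t\text{ for all }t\},\qquad
\Lambda g=\big((g_0+\dots+g_t)|_{X_t}\big)_{t=0}^T,\qquad \mathcal N=\ker\Lambda .
$$
The quantity of interest is a bounded linear map $Q$ from $F$ to a Hilbert space $Z$. The main example is the natural map $Q_\mu:F\to L_2(\mu)$, for any measure $\mu$ making it well defined and bounded. The global worst-case error of a recovery map $\Delta$ is
$$
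{\rm gwce}(\Delta)=\sup_{g\in\mathcal K}\|Qg_0-\Delta(\Lambda g)\|.
$$
We write $E_{\rm opt}$ for its infimum over all maps and $E_{\rm lin}$ for its infimum over linear maps. It is classical that
$$
E_{\rm null}\le E_{\rm opt}\le2E_{\rm null},\qquad\text{where }E_{\rm null}:=\sup_{h\in\mathcal K\cap\mathcal N}\|Qh_0\|. \tag{1}
$$
Indeed, $h$ and $-h$ produce the same data, and half the difference of two elements of $\mathcal K$ with the same data lies in $\mathcal K\cap\mathcal N$.

For $c\in[0,\infty)^{T+1}$, put $\|g\|_c^2=\sum_tc_t\|g_t\|^2$. The regularization map is the linear map $\Delta_c(y)=Q\hat g_0$, where $\hat g$ minimizes $\|g\|_c$ subject to $\Lambda g=y$. If some $c_t$ vanish, ties are broken by minimizing $\sum_t\|g_t\|^2$. The parameters are selected by the program
$$
\underset{c\ge0}{\rm minimize}\ \sum_{t=0}^Tc_t\varepsilon_t^2\qquad\text{s.to }\ \|Qh_0\|^2\le\|h\|_c^2\ \text{ for all }h\in\mathcal N, \tag{2}
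$$
whose optimal value is denoted by $E_{\rm sdp}^2$. For $T=1$, the results of [FH, FL] give ${\rm gwce}(\Delta_c)=E_{\rm opt}=E_{\rm sdp}$ at a minimizer $c$. We consider three scenarios for larger $T$.

In the first scenario (Section 3), the designs are nested, while $k$ and $Q$ are arbitrary. Then ${\rm gwce}(\Delta_c)\le E_{\rm sdp}\le\sqrt{\pi/2}\,E_{\rm opt}$, and the constant in the last inequality is sharp.

In the second scenario (Section 4), the designs are nested and we ask for exact optimality for every $Q_\mu$. This holds for all $T$ if and only if it holds for $T=2$, and if and only if the kernel is of Green type, as defined there.

In the third scenario (Section 5), nesting is dropped. We construct problems with $E_{\rm lin}\ge\kappa\sqrt{\ln T}\,E_{\rm opt}$, where $\kappa>0$ is absolute, for every continuous kernel on a metric space without isolated points.

Our tools are two lemmas that are known in essence. The first is the little Grothendieck inequality, also known as the $\pi/2$ theorem [Pi, Ne]. All Gaussian vectors below are centered and supported on finite-dimensional subspaces.

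**Lemma 1.** Let $A_t$ be finitely many bounded operators from Hilbert spaces into $Z$, and let $u_t$ be jointly Gaussian with $\mathbb E\|u_t\|^2\le\rho_t^2$. Then
$$
\Big(\mathbb E\Big\|\sum_tA_tu_t\Big\|^2\Big)^{1/2}\le\sqrt{\pi/2}\ \sup_{\|w_t\|\le\rho_t}\Big\|\sum_tA_tw_t\Big\|.
$$

*Proof.* Every Gaussian vector $G$ satisfies $(\mathbb E\|G\|^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb E\|G\|$, because $(\sum\lambda_i\gamma_i^2)^{1/2}\ge\sum\lambda_i|\gamma_i|$ for convex weights $\lambda_i$. The supremum in the statement equals $s:=\sup_{\|z\|=1}\sum_t\rho_t\|A_t^*z\|$. With $G=\sum_tA_tu_t$, we get
$$
\mathbb E\|G\|^2=\sum_t\mathbb E\langle u_t,A_t^*G\rangle\le\sqrt{\pi/2}\ \mathbb E\sum_t\rho_t\|A_t^*G\|\le\sqrt{\pi/2}\ s\,(\mathbb E\|G\|^2)^{1/2}.\qquad\square
$$

Call *test vector* a Gaussian element $h$ of $\mathcal N$ with $\mathbb E\|h_t\|^2\le\varepsilon_t^2$ for all $t$. In the next lemma, (a) follows [FL] and (d) follows [NRT].

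**Lemma 2.** For arbitrary designs:

(a) ${\rm gwce}(\Delta_c)\le E_{\rm sdp}$ for every minimizer $c$ of (2);

(b) $E_{\rm sdp}^2$ is the supremum of $\mathbb E\|Qh_0\|^2$ over all test vectors;

(c) $E_{\rm sdp}\le\sqrt{\pi/2}\,E_{\rm lin}$;

(d) $E_{\rm sdp}\le\sqrt{8\ln(17(T+1))}\,E_{\rm null}$.

*Proof.* (a) Let $c$ be feasible with positive entries. For $g\in\mathcal K$, the residual $g-\hat g$ is the $c$-orthogonal projection of $g$ onto $\mathcal N$. Hence $\|Q(g_0-\hat g_0)\|^2\le\|g\|_c^2\le\sum_tc_t\varepsilon_t^2$. In general, add $\delta>0$ to each $c_t$ and let $\delta\to0$. The regularizers stay in a fixed finite-dimensional space and converge to the tie-broken minimizer.

(b) As $h$ runs over the Gaussian elements of $\mathcal N$, the vectors $(\mathbb E\|Qh_0\|^2,\mathbb E\|h_0\|^2,\dots,\mathbb E\|h_T\|^2)$ form a convex cone. Since $h=0$ is strictly feasible, Lagrange duality identifies the supremum with
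$$
\min_{c\ge0}\Big[\sum_tc_t\varepsilon_t^2+\sup_h\mathbb E\big(\|Qh_0\|^2-\|h\|_c^2\big)\Big].
$$
The inner supremum is zero if $c$ is feasible for (2), and infinite otherwise.

(c) The error of a linear map has the form $\sum_tA_tg_t$ and agrees with $Qg_0$ on $\mathcal N$. Apply Lemma 1 to a test vector.

(d) Let $h$ be a test vector and $R=4\ln(17(T+1))$. Since $\mathbb E\|Qh_0\|^4\le3(\mathbb E\|Qh_0\|^2)^2$, the Paley–Zygmund inequality gives $\|Qh_0\|^2\ge\mathbb E\|Qh_0\|^2/2$ with probability at least $1/12$. By convexity, $\mathbb E\exp(\|h_t\|^2/(4\varepsilon_t^2))\le\sqrt2$. So $h\notin\sqrt R\,\mathcal K$ has probability at most $\sqrt2/17<1/12$. Some realization therefore shows that $E_{\rm null}^2\ge\mathbb E\|Qh_0\|^2/(2R)$. $\square$

## 3 Near-Optimal Recovery from Nested Designs

This section shows that nesting removes the dependence on $T$ from Lemma 2(d).

**Theorem 3.** Suppose that the designs are nested. For every Hilbert-valued $Q$ and every minimizer $c$ of (2),
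$$
{\rm gwce}(\Delta_c)\le E_{\rm sdp}\le\sqrt{\pi/2}\,E_{\rm opt}.
$$
For each kernel on an infinite set, $\sqrt{\pi/2}$ is the smallest constant for which the second inequality holds for all $T$, nested designs, radii, and $Q$.

For a finite set $Y$, let $F_Y$ be the space of functions in $F$ vanishing on $Y$, and let $k^Y$ be its reproducing kernel. For $x\notin Y$, the line $F_Y\ominus F_{Y\cup\{x\}}$ is spanned by the unit vector $k^Y(\cdot,x)/\sqrt{k^Y(x,x)}$, called a *Newton function* [MS]. For nested designs, set
$$
W_t=F_{X_{t-1}}\ominus F_{X_t}\quad(1\le t\le T),\qquad W_{T+1}=F_{X_T},
$$
so that $F_{X_s}=\bigoplus_{t>s}W_t$. Let $\Pi_t$ be the orthogonal projector onto $W_t$. The key point is that the directions within these blocks can be chosen independently.

**Lemma 4.** Let the designs be nested, let $h$ be a test vector, and put $\rho_t^2=\mathbb E\|\Pi_th_0\|^2$. If $w_t\in W_t$ and $\|w_t\|\le\rho_t$ for $t=1,\dots,T+1$, then $\|Q\sum_tw_t\|\le E_{\rm null}$.

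*Proof.* Write $w_t=\rho_te_t$ with $e_t\in W_t$ and $\|e_t\|\le1$. Define
$$
\rho_{s,t}=\big(\mathbb E\|\Pi_t(h_0+\dots+h_s)\|^2\big)^{1/2},\qquad f_s=\sum_t\rho_{s,t}e_t,
$$
with $\rho_{-1,t}=0$ and $f_{-1}=0$. Since $h\in\mathcal N$, we have $\rho_{s,t}=0$ for $t\le s$, so $f_s$ vanishes on $X_s$. The reverse triangle inequality yields
$$
\|f_s-f_{s-1}\|^2\le\sum_t(\rho_{s,t}-\rho_{s-1,t})^2\le\sum_t\mathbb E\|\Pi_th_s\|^2\le\varepsilon_s^2 .
$$
The increments of $(f_s)$ thus form an element of $\mathcal K\cap\mathcal N$, and $f_0=\sum_tw_t$. $\square$

*Proof of Theorem 3.* Apply Lemma 1 with $A_t=Q|_{W_t}$ and $u_t=\Pi_th_0$. By Lemmas 4 and 2(b), this gives $E_{\rm sdp}\le\sqrt{\pi/2}\,E_{\rm null}$. Both inequalities now follow from (1) and Lemma 2(a).

For sharpness, we embed the classical extremal example for Lemma 1. Take $X_0=\emptyset$ and $X_t=\{x_1,\dots,x_t\}$, and let $v_t$ be the Newton function spanning $W_t$. For $R>1$, set $\varepsilon_t=R^t$ for $t\ge1$ and $\varepsilon_0=\varepsilon_1+\dots+\varepsilon_T$. Given unit vectors $z_t\in\mathbb R^d$, define
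$$
Qf=\sum_{t=1}^T\varepsilon_t^{-1}\langle f,v_t\rangle z_t.
$$
The data determine $\langle f_t,v_t\rangle$, which is within $\varepsilon_tR/(R-1)$ of $\langle f_0,v_t\rangle$. Hence
$$
E_{\rm opt}\le\frac R{R-1}\max_{\|z\|=1}\sum_t|\langle z_t,z\rangle|.
$$
With $\gamma$ standard Gaussian in $\mathbb R^d$, the choice $h_t=-\varepsilon_t\langle\gamma,z_t\rangle v_t$ for $t\ge1$ and $h_0=-\sum_{t\ge1}h_t$ is a test vector. It gives $E_{\rm sdp}\ge\|\sum_tz_tz_t^\top\|_{\rm Frob}\ge T/\sqrt d$.

Let $T\to\infty$ with the $z_t$ equidistributed on the sphere. The maximum above, divided by $T$, tends to the spherical mean $m_d$ of the absolute value of one coordinate. Since $\sqrt d\,m_d\to\sqrt{2/\pi}$, we conclude by letting $R,d\to\infty$. $\square$

## 4 Exactly Optimal Recovery from Nested Designs

We now identify the kernels for which nothing is lost. Let $K_Y$ denote the Gram matrix of $k$ on a finite set $Y$. We say that $k$ is of *Green type* if there is a function $s:\mathcal X\to\{-1,1\}$ such that
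$$
s(x)s(x')\,(K_Y^{-1})_{x,x'}\le0\qquad\text{for all finite }Y\text{ and all distinct }x,x'\in Y. \tag{3}
$$
This class is familiar in probability. On finite sets, (3) is Bapat's criterion [Ba] for the coordinatewise square of a Gaussian vector to be infinitely divisible. Eisenbaum and Kaspi [EK] identified such covariances with rescaled Green functions of symmetric Markov processes. These facts explain the name but are not used in the proofs.

**Theorem 5.** The following properties of the kernel $k$ are equivalent.

(i) It is of Green type.

(ii) For all $T$, nested designs, radii, and $Q=Q_\mu$, every minimizer $c$ of (2) satisfies ${\rm gwce}(\Delta_c)=E_{\rm opt}=E_{\rm sdp}$.

(iii) For $T=2$, all nested designs, all radii, and all $Q=Q_\mu$ with $\mu$ supported on three points, some minimizer $c$ of (2) satisfies ${\rm gwce}(\Delta_c)=E_{\rm lin}$.

Since $\Delta_c$ is linear, (ii) implies (iii). The two other implications are proved separately. The first combines Lemma 4 with the replacement of vectors by their lengths. That device underlies the contraction property of Dirichlet forms [BD] and the exactness of semidefinite relaxations under sign conditions [Zh, KK].

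*Proof of Theorem 5, (i)$\Rightarrow$(ii).* Fix a test vector $h$, let $\rho_t$ be as in Lemma 4, and put $\sigma_t(x)=(\mathbb E\,[(\Pi_th_0)(x)^2])^{1/2}$. We claim that there are $w_t\in W_t$ with
$$
\|w_t\|\le\rho_t\qquad\text{and}\qquad s(x)w_t(x)\ge\sigma_t(x)\ \text{ for all }x. \tag{4}
$$
To prove the claim, we may multiply all functions by $s$ and so assume $s\equiv1$.

For distinct $x,x'\notin Y$, the Gram matrix of $k^Y$ on $\{x,x'\}$ is the inverse of the corresponding $2\times2$ principal block of $K_{Y\cup\{x,x'\}}^{-1}$. By (3), $k^Y(x,x')\ge0$, so all Newton functions are nonnegative. For $t\le T$, adding the points of $X_t\setminus X_{t-1}$ one at a time gives an orthonormal basis $(v_i)$ of $W_t$ made of Newton functions. By Minkowski's inequality, $w_t=\sum_i(\mathbb E\langle h_0,v_i\rangle^2)^{1/2}v_i$ satisfies (4).

For $t=T+1$, take $w=\sigma_{T+1}$ itself, and write $r=\Pi_{T+1}h_0$. We have $w(x)w(x')\ge\mathbb E[r(x)r(x')]$, with equality when $x=x'$. By (3), for every finite $Y$,
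$$
\sum_{x,x'\in Y}(K_Y^{-1})_{x,x'}w(x)w(x')\le\mathbb E\sum_{x,x'\in Y}(K_Y^{-1})_{x,x'}r(x)r(x')\le\mathbb E\|r\|^2=\rho_{T+1}^2 .
$$
A function belongs to $F$ with norm at most $\rho$ exactly when all the sums on the left are at most $\rho^2$, see [PR, Chapter 3]. Hence $w\in F$ and $\|w\|\le\rho_{T+1}$. As $w$ vanishes on $X_T$, the claim is proved.

From (4), we obtain $|\sum_tw_t(x)|\ge\sum_t\sigma_t(x)\ge(\mathbb E\,[h_0(x)^2])^{1/2}$. Squaring, integrating against $\mu$, and using Lemma 4 gives $\mathbb E\|Q_\mu h_0\|^2\le E_{\rm null}^2$. By Lemma 2 and (1),
$$
E_{\rm sdp}\le E_{\rm null}\le E_{\rm opt}\le{\rm gwce}(\Delta_c)\le E_{\rm sdp}.\qquad\square
$$

For the converse, we first reduce any failure of (3) to three points.

**Lemma 6.** If $k$ is not of Green type, then there are a finite set $Y$ and distinct points $x_1,x_2,x_3\notin Y$ such that
$$
k^Y(x_1,x_2)\;k^Y(x_1,x_3)\;k^{Y\cup\{x_1\}}(x_2,x_3)<0. \tag{5}
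$$

*Proof.* If $P$ is an inverse Gram matrix, then deleting a point $x$ produces the inverse Gram matrix with entries
$$
P_{a,b}-P_{a,x}P_{b,x}/P_{x,x}. \tag{6}
$$
So a sign function satisfying (3) on a finite set also satisfies it on all subsets. By compactness of $\{-1,1\}^{\mathcal X}$, there is a finite set $S$ on which no sign function works.

Let $P=K_S^{-1}$. Join $a\ne b$ when $P_{a,b}\neq0$, and give this edge the sign of $-P_{a,b}$. Some cycle has a negative product of signs, since otherwise propagating signs along a spanning forest would produce a valid $s$. This is Harary's balance argument [Ha]. A shortest negative cycle $C$ has no chord, because a chord splits it into two shorter cycles, one of which is negative.

Put $Y=S\setminus C$. The principal submatrix of $P$ on $C$ is the inverse Gram matrix of $k^Y$ on $C$. By (6), deleting a vertex from a chordless negative cycle of length at least four leaves a chordless negative cycle. We end with three points on which the Gram matrix $G$ of $k^Y$ has an inverse, again called $P$, with $P_{12}P_{13}P_{23}>0$.

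The sign in (5) is unchanged by invertible diagonal rescalings of $G$. We may thus assume that $P$ has unit diagonal and off-diagonal entries in $(0,1)$. Label the points so that $P_{23}$ is the smallest of these entries. The three factors in (5) are then
$$
G_{12}=\frac{P_{13}P_{23}-P_{12}}{\det P},\qquad G_{13}=\frac{P_{12}P_{23}-P_{13}}{\det P},\qquad G_{23}-\frac{G_{12}G_{13}}{G_{11}}=\frac{-P_{23}}{1-P_{23}^2},
$$
and all three are negative. $\square$

*Proof of Theorem 5, (iii)$\Rightarrow$(i).* Suppose that $k$ is not of Green type. With the points of Lemma 6, take
$$
X_0=Y,\qquad X_1=Y\cup\{x_1\},\qquad X_2=Y\cup\{x_1,x_2\}.
$$
We construct the counterexample in reverse order: first the parameter $c$, then the measure, then the radii.

*Step 1: the parameter.* Let $v_1,v_2,v_3$ be the Newton functions obtained by adding $x_1,x_2,x_3$ successively to $Y$. The matrix $V=[v_i(x_j)]$ is upper triangular with positive diagonal, and (5) says that $V_{12}V_{13}V_{23}<0$. An element $h$ lies in $\mathcal N$ exactly when its three components lie in $F_Y$ and
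$$
\langle h_0+h_1,v_1\rangle=0,\qquad\langle h_0+h_1+h_2,v_i\rangle=0\quad(i=1,2). \tag{7}
$$
Take $c=(1,c_1,1)$ with $c_1>0$, and put $\theta=1/(1+c_1)$. For $\xi\in\mathbb R^3$, define $h(\xi)\in\mathcal N$ by
$$
h_0(\xi)=\sum_i\xi_iv_i,\qquad h_1(\xi)=-\xi_1v_1-\theta\xi_2v_2,\qquad h_2(\xi)=-(1-\theta)\xi_2v_2 .
$$
The squared norms of these components are
$$
\xi_1^2+\xi_2^2+\xi_3^2,\qquad\xi_1^2+\theta^2\xi_2^2,\qquad(1-\theta)^2\xi_2^2. \tag{8}
$$
They depend on $(\xi_1^2,\xi_2^2,\xi_3^2)$ through an invertible linear map.

Let $H=h(\mathbb R^3)$. Since $c_1\theta=1-\theta$, the space $\mathcal N$ is the $c$-orthogonal sum of $H$ and $\{h\in\mathcal N:h_0(x_j)=0,\ j=1,2,3\}$. Moreover, $\|h(\xi)\|_c^2=\xi^\top D^{-1}\xi$, where
$$
D={\rm diag}(d_1,d_2,d_3)={\rm diag}\big(\theta,\,1/(2-\theta),\,1\big).
$$
The matrix $\Gamma=V^\top DV$ has off-diagonal entries
$$
\Gamma_{12}=d_1V_{11}V_{12},\qquad\Gamma_{13}=d_1V_{11}V_{13},\qquad\Gamma_{23}=d_1V_{12}V_{13}+d_2V_{22}V_{23}.
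$$
We fix $c_1$ so large that $\Gamma_{12}\Gamma_{13}\Gamma_{23}<0$.

*Step 2: the measure.* Put $\zeta_1=\sqrt{-\Gamma_{12}\Gamma_{13}/\Gamma_{23}}$ and $\zeta_j=-\Gamma_{1j}/\zeta_1$ for $j=2,3$. Then $\Gamma+\zeta\zeta^\top$ is diagonal and positive definite. Write its inverse as $M={\rm diag}(\mu_1,\mu_2,\mu_3)$, let $\mu$ give mass $\mu_j$ to $x_j$, and take $Q=Q_\mu$.

The matrix $\Gamma^{-1}-M$ is positive semidefinite of rank one. Hence $D^{-1}-VMV^\top=V(\Gamma^{-1}-M)V^\top=\nu\nu^\top$ for some $\nu\in\mathbb R^3$. In other words,
$$
\|h(\xi)\|_c^2-\|Qh_0(\xi)\|^2=\langle\nu,\xi\rangle^2 . \tag{9}
$$
With the decomposition of $\mathcal N$, this shows that $c$ is feasible for (2). No entry of $\nu$ vanishes, since $\nu_i\nu_3=-\mu_3V_{i3}V_{33}\ne0$ for $i=1,2$.

*Step 3: the radii.* Define a basis $\xi^0,\xi^1$ of $\nu^\perp$ by $(\nu_i\xi^0_i)_i=(1,1,-2)$ and $(\nu_i\xi^1_i)_i=(1,-1,0)$. For $\delta\ge0$, set
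$$
\varepsilon_t^2=\|h_t(\xi^0)\|^2+\delta\|h_t(\xi^1)\|^2,\qquad t=0,1,2. \tag{10}
$$
For $\delta>0$, we claim that $c$ is the only minimizer of (2). If $c'$ is feasible, the form $q(\xi)=\|h(\xi)\|_{c'}^2-\|Qh_0(\xi)\|^2$ is nonnegative. By (9), it coincides on $\nu^\perp$ with the diagonal form $\sum_t(c'_t-c_t)\|h_t(\xi)\|^2$. Therefore
$$
\sum_t(c'_t-c_t)\varepsilon_t^2=q(\xi^0)+\delta q(\xi^1)\ge0.
$$
In case of equality, this diagonal form vanishes on $\nu^\perp$. It is then zero, as one sees by testing it on the three directions of $\nu^\perp$ that have a zero coordinate. By (8), $c'=c$.

*Step 4: the worst-case elements.* The error operator $Ag=Qg_0-\Delta_c(\Lambda g)$ acts by projecting $c$-orthogonally onto $H$ and applying $Q$ to the component of index zero. It maps $H$ bijectively onto the three-dimensional space $Z$. Write its adjoint, for the $c$-inner product, as $A^*z=h(\xi_z)$. The map $z\mapsto\xi_z$ is a linear bijection. By (9), a unit vector $z$ satisfies $\|A^*z\|_c\le1$, and
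$$
\|A^*z\|_c=1\iff AA^*z=z\iff\xi_z\perp\nu. \tag{11}
$$
The error ${\rm gwce}(\Delta_c)$ is the maximum, over the unit sphere of $Z$, of the even function
$$
\Phi_\delta(z)=\sup_{g\in\mathcal K}\langle Ag,z\rangle=\sum_tc_t\varepsilon_t\|h_t(\xi_z)\|.
$$
At $\delta=0$, with $E^2=\sum_tc_t\varepsilon_t^2$, Lagrange's identity reads
$$
E^2-\Phi_0(z)^2=E^2\big(1-\|A^*z\|_c^2\big)+\sum_{s<t}c_sc_t\big(\varepsilon_s\|h_t(\xi_z)\|-\varepsilon_t\|h_s(\xi_z)\|\big)^2 .
$$
By (8) and (11), the right side vanishes exactly when the numbers $\nu_i(\xi_z)_i$ sum to zero and have moduli proportional to $(1,1,2)$. This means that $\xi_z$ is a multiple of $\xi^0$. So $\Phi_0$ has exactly two maximizers $\pm z^0$.

These maximizers are nondegenerate. Indeed, $\xi\mapsto(\|h_t(\xi)\|)_t$ is positively homogeneous, and its derivative at $\xi^0$ is invertible by (8). Only the radial direction is therefore sent to a multiple of $(\varepsilon_t)_t$. The last sum thus has a positive definite Hessian on the sphere at $z^0$, while the preceding term is minimal there.

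Consequently, for small $\delta>0$, the function $\Phi_\delta$ also has exactly two maximizers $\pm z^\delta$, with $z^\delta\to z^0$. Fix $\delta>0$ so small that, in addition, $\langle z^\delta,z^0\rangle\ne0$ and $\xi:=\xi_{z^\delta}$ has no zero entry. The maximizers of $\|Ag\|$ over $\mathcal K$ are then exactly $\pm p$, where
$$
p_t=\alpha_th_t(\xi),\qquad\alpha_t=\varepsilon_t/\|h_t(\xi)\|,\qquad Ap=\|Ap\|z^\delta .
$$

*Step 5: a better linear map.* We first show that $\Lambda p\ne0$. Otherwise, (7) forces $\alpha_0=\alpha_1=\alpha_2=:\alpha$. Then $p=\alpha A^*z^\delta$, so $z^\delta$ is an eigenvector of $AA^*$. It is not orthogonal to $z^0$, so its eigenvalue is $1$, and $\xi\perp\nu$ by (11). But $\|h_t(\alpha\xi)\|=\varepsilon_t$ for all $t$, so (8) and (10) give
$$
(|\alpha\nu_i\xi_i|)_i=(\sqrt{1+\delta},\sqrt{1+\delta},2).
$$
No signed sum of these three numbers vanishes, which is a contradiction.

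For $\tau>0$, consider the linear map $y\mapsto\Delta_c(y)+\tau\langle\Lambda p,y\rangle Ap$. Its squared error at $g\in\mathcal K$ is
$$
\|Ag\|^2-2\tau\langle\Lambda p,\Lambda g\rangle\langle Ap,Ag\rangle+O(\tau^2),
$$
uniformly in $g$. The pairs $(Ag,\Lambda g)$, $g\in\mathcal K$, form a compact set. Near $\pm(Ap,\Lambda p)$, the product of the two inner products is bounded below by a positive constant. Elsewhere, $\|Ag\|$ stays uniformly below its maximum. For small $\tau$, the new map therefore beats $\Delta_c$, and (iii) fails. $\square$

**Remark.** The criterion is easy to apply.

a) The kernels $1+\min\{x,x'\}$ on $[0,1]$ and $e^{-|x-x'|}$ on $\mathbb R$ are of Green type, since their inverse Gram matrices are tridiagonal with nonpositive off-diagonal entries. So is $(L+a\,{\rm Id})^{-1}$ for a graph Laplacian $L$ and $a>0$, by (6).

b) Let $k(x,x')=\phi(x-x')$ be continuous on an interval, with $\phi(0)=1$. Suppose that $(1-\phi(2r))/(1-\phi(r))$ has a limit larger than $2$ as $r\to0$. Then $\phi(2r)<\phi(r)^2$ for small $r$, so (5) holds with $Y=\emptyset$ and $x_{2,3}=x_1\pm r$. The three-level counterexample thus applies to the Gaussian kernel and to all Matérn kernels of smoothness above $1/2$.

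c) Outside the Green class, Theorem 5 refutes the optimality of regularization with the parameters from (2). It does not decide whether another linear map is optimal. Likewise, the sharpness in Theorem 3 concerns $E_{\rm sdp}$. For the supremum of ${\rm gwce}(\Delta_c)/E_{\rm opt}$ over all kernels and nested problems, we only know that it lies in $(1,\sqrt{\pi/2}]$.

## 5 Suboptimality of Linear Recovery from Non-nested Designs

This section deals with arbitrary designs. By Lemma 2, regularization is always within a factor $\sqrt{8\ln(17(T+1))}$ of optimal. We show that this order cannot be improved by any linear map.

**Theorem 7.** There are absolute constants $\kappa>0$ and $T_0$ such that, for every $T\ge T_0$, the inequality
$$
E_{\rm lin}\ge\kappa\sqrt{\ln T}\;E_{\rm opt}>0
$$
occurs with $Q=Q_\mu$ in each of the following situations.

(a) The kernel is any continuous strictly positive definite kernel on a metric space without isolated points. The radii, the designs, and a finitely supported measure $\mu$ are suitably chosen, with $X_1,\dots,X_T$ being singletons.

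(b) The space is $H^1[0,1]$ with $\|f\|^2=f(0)^2+\int_0^1(f')^2$, and $\mu$ is Lebesgue measure. The radii and the designs, some of them empty, are suitably chosen, with $\varepsilon_1=\dots=\varepsilon_T$.

The kernel in (b) is $1+\min\{x,x'\}$. For this same space and error norm, Theorem 5 gives $E_{\rm lin}=E_{\rm opt}$ on all nested designs.

The main step is to show that single samples can encode any system of inequalities with coefficients $0,\pm1$. We place tight pairs of points inside a small neighborhood and use radii of three sizes. A large increment can shift each pair independently, but hardly changes the difference within a pair. A medium increment can essentially only add a common constant. A small increment nearly equates the values at two successive sample points. Traveling around a cycle of pairs then constrains a signed sum of their differences.

Fix $x_*\in\mathcal X$ and let $\varphi=k(\cdot,x_*)/\sqrt{k(x_*,x_*)}$, so that $\|\varphi\|=1$. For $x$ near $x_*$, we have $\varphi(x)>0$, and we use the normalized values
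$$
f[x]:=f(x)/\varphi(x)=\langle f,\ell_x\rangle,\qquad\ell_x:=k(\cdot,x)/\varphi(x).
$$
Note that $\varphi[x]=1$, that $\ell_x$ depends continuously on $x$, and that $\ell_{x_*}=\varphi$.

**Proposition 8.** Let $k$ be as in Theorem 7(a). Let $a_1,\dots,a_J\in\{0,\pm1\}^N$ be nonzero, let $\eta_1,\dots,\eta_J,U>0$, and let $\delta\in(0,1]$. There are points $x'_1,\dots,x'_N$, a number $T\le N+2NJ$, radii, and designs with $|X_0|=N$ and $|X_1|=\dots=|X_T|=1$, such that the following hold.

(A) For every $h\in\mathcal K\cap\mathcal N$, the vector $u=(h_0[x'_i])_i$ satisfies $|\langle a_j,u\rangle|\le(1+3\delta)\eta_j$ for all $j$.

(B) There is a linear map $u\in\mathbb R^N\mapsto h(u)\in\mathcal N$ with $h_0(u)[x'_i]=u_i$. It satisfies $\mathbb E\|h_t(u)\|^2\le\varepsilon_t^2$ for all $t$ whenever the random vector $u$ obeys $\mathbb E\|u\|_1^2\le U^2$ and $\mathbb E\langle a_j,u\rangle^2\le\eta_j^2$ for all $j$.

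*Proof. The construction.* First choose $\omega>0$ with
$$
6N\omega(NU+\eta_j)\le\delta\eta_j\qquad\text{for all }j. \tag{12}
$$
Pick distinct points $x_1,\dots,x_N$ with $\|\ell_{x_i}-\varphi\|<\omega$. Pick $b_i\in F$ with $b_i[x_i]=1$ and $b_i[x_m]=0$ for $m\ne i$, and set $\beta=\max\{1,\|b_1\|,\dots,\|b_N\|\}$. Each $x_i$ will receive a close partner $x'_i$, to be chosen after the radii $\varepsilon_1,\dots,\varepsilon_T$.

Take $X_0=\{x_1,\dots,x_N\}$. For $i=1,\dots,N$, take $X_i=\{x'_i\}$ and $\varepsilon_i=U$. These $N$ levels are needed only for Theorem 7(b).

Then append one block of levels for each $j$. Let $i_1,\dots,i_r$ be the support of $a_j$. Put $(p_l,q_l)=(x_{i_l},x'_{i_l})$ if the corresponding entry is $1$, and $(p_l,q_l)=(x'_{i_l},x_{i_l})$ if it is $-1$. Put also $p_{r+1}=p_1$. The $2r$ levels of the block sample, in order,
$$
q_1,\ p_2,\ q_2,\ p_3,\ \dots,\ q_r,\ p_{r+1}.
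$$
Their radii are:

- $12N\beta U$ for the level sampling $q_1$;
- $2U$ for the levels sampling $q_2,\dots,q_r$;
- $(1+\delta)\eta_j/r$ for the levels sampling $p_2,\dots,p_{r+1}$.

Now let $\eta=\min_j\eta_j$. Choose $\omega'>0$ so small that, with $\tau=2N\beta\omega'$,
$$
\tau\le1,\qquad2\tau UN\le\delta\eta,\qquad N\omega'(\varepsilon_1+\dots+\varepsilon_T)\le\delta\eta. \tag{13}
$$
Since no point is isolated, we can pick the $x'_i$ so that all $2N$ points are distinct, $\|\ell_{x'_i}-\varphi\|<\omega$, and $\|\ell_{x'_i}-\ell_{x_i}\|\le\omega'$. Finally, pick $\psi_i\in F$ with $\psi_i[x'_i]=1$ and vanishing at the other $2N-1$ points. Set $\varepsilon_0=U\max_i\|\psi_i\|$.

*Verification of (A).* Let $f_t=h_0+\dots+h_t$ and fix a block $j$. The functional
$$
L(f)=\sum_{l=1}^r\big(f[q_l]-f[p_l]\big)=\sum_{l=1}^r\big(f[q_l]-f[p_{l+1}]\big)
$$
satisfies $L(f_0)=\langle a_j,u\rangle$, and its first expression shows that $\|L\|\le N\omega'$. If $t_0$ is the first level of the block, then (13) gives $|L(f_0)-L(f_{t_0})|\le\delta\eta_j$.

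We bound $L(f_{t_0})$ through the second expression. Let $t$ be the level sampling $q_l$. From $f_t[q_l]=f_{t+1}[p_{l+1}]=0$, we get
$$
|f_t[q_l]-f_t[p_{l+1}]|=|h_{t+1}[p_{l+1}]|\le(1+\omega)(1+\delta)\eta_j/r.
$$
Replacing $f_t$ by $f_{t_0}$ changes the left side by at most $2\omega\|f_t-f_{t_0}\|\le4\omega(NU+\eta_j)$. Summing over $l$ and using (12),
$$
|L(f_{t_0})|\le(1+\delta)\eta_j+6N\omega(NU+\eta_j)\le(1+2\delta)\eta_j.
$$
This proves (A).

*Verification of (B).* We define functions $f_t$ that are linear in $u$ and vanish on $X_t$, and we let $h(u)$ consist of their increments. Take $f_0=\sum_iu_i\psi_i$, and $f_i=f_0-u_i\varphi$ for $1\le i\le N$. Then $\|h_0\|\le\|u\|_1\max_i\|\psi_i\|$ and $\|h_i\|\le\|u\|_1$, which gives the required bounds at these levels.

In block $j$, put $\gamma_1=0$ and
$$
\gamma_{l+1}=\gamma_l+f_0[q_l]-f_0[p_{l+1}]-\langle a_j,u\rangle/r,\qquad l=1,\dots,r.
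$$
Then $\gamma_{r+1}=\gamma_1$ and $|\gamma_l|\le2\|u\|_1$. The function $G=\sum_{l\le r}\gamma_lb_{i_l}$ satisfies $\|G\|\le2N\beta\|u\|_1$. Since $G[x_{i_l}]=\gamma_l$, both $G[p_l]$ and $G[q_l]$ are within $\tau\|u\|_1$ of $\gamma_l$. At a level $t$ of the block with sample point $x$, define
$$
f_t=f_0+G-(f_0+G)[x]\,\varphi ,
$$
which vanishes at $x$. After the first level of the block, the increments are multiples of $\varphi$, and
$$
\|h_t\|\le\begin{cases}|\langle a_j,u\rangle|/r+2\tau\|u\|_1&\text{when passing from }q_l\text{ to }p_{l+1},\\[2pt]|u_{i_l}|+\tau\|u\|_1&\text{when passing from }p_l\text{ to }q_l.\end{cases}
$$
At all levels, we also have $\|f_t-f_0\|\le(2N\beta+4)\|u\|_1\le6N\beta\|u\|_1$. So the first increment of each block has norm at most $12N\beta\|u\|_1$. Taking root mean squares and using (13) proves (B). $\square$

It remains to supply inequalities that are much more restrictive pointwise than in mean square. The next lemma is a version, with coefficients $0,\pm1$, of the standard approximation of a Euclidean ball by exponentially many slabs.

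**Lemma 9.** Let $n\ge1$ and $N=2n^2$. There are $J\le N+14^n$ nonzero vectors $a_j\in\{0,\pm1\}^N$ and numbers $\eta_j\in\{1/\sqrt n,\,2\sqrt n\}$ such that:

(a) if $|\langle a_j,u\rangle|\le2\eta_j$ for all $j$, then $\|u\|_2\le10\sqrt{N/n}$;

(b) some Gaussian vector $u$ has $\mathbb E\|u\|_2^2=N$ and $\mathbb E\langle a_j,u\rangle^2\le\eta_j^2$ for all $j$.

*Proof.* Index the coordinates as $u_{i,l}$, with $i\le n$ and $l\le2n$. Use the forms $u_{i,l}-u_{i,1}$ for $l\ge2$, with bound $1/\sqrt n$. For each $w\in\mathbb Z^n$ with $0<\|w\|_2\le2\sqrt n$, use also the form
$$
\sum_{i=1}^n{\rm sign}(w_i)\sum_{l=1}^{|w_i|}u_{i,l},\qquad\text{with bound }2\sqrt n.
$$
Such vectors satisfy $\|w\|_1\le2n$, so there are at most $2^n\binom{3n}n\le14^n$ of them. For (b), take $u_{i,l}=\gamma_i$ with independent standard Gaussians $\gamma_i$.

For (a), let $v=(u_{i,1})_i$. The assumptions give $|\langle w,v\rangle|\le4\sqrt n+2n\cdot2/\sqrt n=8\sqrt n$ for each $w$ above. If $v\ne0$, rounding the entries of $2\sqrt n\,v/\|v\|_2$ toward zero yields such a $w$ with $\langle w,v\rangle\ge\sqrt n\|v\|_2$. Hence $\|v\|_2\le8$. Each of the $2n$ vectors $(u_{i,l})_i$ then has norm at most $10$, and $2n=N/n$. $\square$

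*Proof of Theorem 7(a).* Apply Proposition 8 to the system of Lemma 9, with $\delta=1/3$ and $U=N$. Let $\mu$ give mass $\varphi(x'_i)^{-2}$ to $x'_i$, so that $\|Q_\mu f\|=\|(f[x'_i])_i\|_2$. By (A) and (1),
$$
E_{\rm opt}\le20\sqrt{N/n}.
$$
The Gaussian vector of Lemma 9(b) satisfies $\mathbb E\|u\|_1^2\le N^2$, so (B) turns it into a test vector. By Lemma 2(b) and (c),
$$
E_{\rm lin}\ge\sqrt{2N/\pi}\ge\frac{\sqrt n}{26}\,E_{\rm opt}.
$$
Lemma 2(d) shows that $E_{\rm opt}>0$.

The construction uses at most $C^n$ levels for an absolute constant $C$. Given a large $T$, take $n=\lfloor\ln T/\ln C\rfloor$ and add levels repeating the last sample until the index $T$ is reached. Properties (A) and (B) persist, the latter with zero increments at the new levels. $\square$

*Proof of Theorem 7(b).* We run the same construction with explicit choices. Take $x_*=0$, so that $\varphi\equiv1$ and $\|\ell_x-\ell_{x'}\|=|x-x'|^{1/2}$. Condition (12) holds with $1/\omega=18N(N^2\sqrt n+1)$. Set
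$$
1/\lambda=\lceil(2N+1)/\omega^2\rceil,\qquad x_i=(2i-1)\lambda .
$$
Hat functions of half-width $\lambda$ serve as the $b_i$, so $\beta=\sqrt{2/\lambda}$. Consider a uniform grid on $[0,1]$ whose mesh $\sigma\le\lambda/4$ divides $\lambda$. Put
$$
x'_i=x_i+\sigma,\qquad I_i=[x_i+\sigma,\ x_i+\lambda-\sigma].
$$
For small $\sigma$, condition (13) holds with $\omega'=\sqrt\sigma$. Let $\psi_i$ be piecewise linear on the grid, equal to $1$ on $I_i$ and to $0$ at the other grid points. Then $\varepsilon_0=N\sqrt{2/\sigma}$.

We now enlarge $X_i$, for $1\le i\le N$, to all grid points in $I_i$. We enlarge $X_0$ to all grid points outside $\bigcup_iI_i$. Property (A) persists because $\mathcal N$ shrinks. Property (B) persists because $f_0=\sum_iu_i\psi_i$ vanishes on the new $X_0$ and $f_0-u_i$ vanishes on $I_i$. The test vector satisfies $\mathbb E\|h_0\|_{L_2}^2\ge N(\lambda-2\sigma)\ge N\lambda/2$, whence
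$$
E_{\rm lin}\ge\sqrt{N\lambda/\pi}.
$$

Next, let $h\in\mathcal K\cap\mathcal N$ and $u_i=h_0(x'_i)$. The function $h_0+\dots+h_i$ vanishes at all grid points $x\in I_i$, including $x'_i$. At these points,
$$
|h_0(x)-u_i|\le\|h_1+\dots+h_i\|\sqrt\lambda\le N^2\omega\le1/\sqrt n .
$$
The piecewise linear interpolant of $h_0$ is thus bounded by $|u_i|+1/\sqrt n$ on $[x_i,x_i+\lambda]$, and it vanishes outside these intervals. By Lemma 9(a), its $L_2$-norm is at most $11\sqrt{N\lambda/n}$. The interpolation error in $L_2$ is at most $\sigma\|h_0'\|_{L_2}\le N\sqrt{2\sigma}$. For small $\sigma$, we conclude that
$$
E_{\rm null}\le12\sqrt{N\lambda/n}.
$$

It remains to equalize the radii. The numbers $\varepsilon_1,\dots,\varepsilon_T$ do not depend on $\sigma$, and they and their reciprocals are bounded by a polynomial in $n$. Let $\varepsilon$ be the smallest of them, and round each one up to a multiple of $\varepsilon$. This does not decrease $E_{\rm lin}$, and it at most doubles $E_{\rm null}$.

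A level of radius $m\varepsilon$ is equivalent to $m$ levels of radius $\varepsilon$, the first $m-1$ of which have empty designs. After this replacement, there are still at most $C^n$ levels for an absolute constant $C$. By (1),
$$
E_{\rm lin}\ge\frac{\sqrt n}{48\sqrt\pi}\,E_{\rm opt},
$$
and $E_{\rm opt}>0$ by Lemma 2(d). We choose $n$ as in part (a) and pad with unobserved levels of radius $\varepsilon$. $\square$

**Remark.** Two comments delimit the scope of this section.

a) Deterministic vectors are allowed in Proposition 8(B). For large $U$, every bounded polytope $\{u:|\langle a_j,u\rangle|\le\eta_j\}$ with $a_j\in\{0,\pm1\}^N$ is therefore, within a factor $1+3\delta$, the set of normalized predictions consistent with zero data. This holds although every model set is a ball of the same space.

b) Theorem 7 compares linear and nonlinear maps on the same data, and its designs are adversarial. It rules out better guarantees that are uniform over designs. It does not claim that typical non-nested designs behave badly, or that nested designs carry more information.
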